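# Consensus over Digraphs with Many Uncertain Edges: An Asymptotically Sharp Spanning Forest Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus over a weighted digraph when any set of edge weights is perturbed at once. The nominal weights are nonnegative, and their support has a rooted in-branching and no directed cycle longer than $\ell$, where $\ell\ge4$. Consensus is shown to survive all constant real or complex perturbations within given bounds if the mean number of uncertain edges in certain random spanning forests is at most $1/(\ell+3)$. The best threshold valid for all numbers of agents and perturbed edges is $(\pi^2+o(1))/\ell$ as $\ell\to\infty$. When the uncertain edges leave $k$ nodes, the robustness margin is within a factor $k(\ell+3)-1$ of the smallest real perturbation that creates a real non-decaying mode. For $k=o(\ell)$, the worst case of this ratio is asymptotic to $k\ell/\pi^2$. The digraphs whose single-edge gain margins are always attained at zero frequency are also characterized.

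## I. Introduction

For undirected graphs, the negative weight that a consensus protocol can tolerate is determined by effective resistance, both for one edge [1] and for several [2]. Less is known for digraphs. Mukherjee and Zelazo [3, Theorem 1] showed that consensus survives a constant perturbation of one edge weight if it is smaller than the gain margin of a transfer function $M(s)$. They interpreted this margin on acyclic digraphs and on the directed cycle, and pointed to general digraphs and multiple uncertain edges as further directions. The journal version [4] adds small gain arguments and double integrators, with interpretations for the same two classes.

Ahmadizadeh et al. [5] perturb the edges between one pair of nodes. They obtain a necessary condition at zero frequency and a sufficient condition by a frequency search, and they also study several infinitesimal negative weights. Sufficient conditions based on eventual positivity appear in [6].

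The main result here, Theorem 1, is a graph-theoretic stability test for every digraph with a rooted in-branching and every set of uncertain edges. Its threshold depends only on the longest nominal cycle, and the optimal threshold is determined asymptotically, including its constant. Theorem 2 turns the test into two-sided estimates of the robustness margin. For one constant real perturbation the gain margin is already exact, so the improvement over [3] lies in the class of perturbations and in the interpretation for general digraphs.

The proof uses the matrix-forest theorem [7] and Wilson's algorithm [8]; random forests of this kind are studied in [9]. It also uses a resolvent inequality, Lemma 4, modelled on the eigenvalue bounds of Dmitriev and Dynkin [10] and Kellogg and Stephens [11]. The idea of following ratios of eigenvector entries until a cycle closes comes from that line of work; see also [12].

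Section II develops these tools. Section III contains the robustness results, Section IV gives an example, and Section V concludes.

*Notation.* The digraph $\mathcal G=(V,\mathcal E)$ has $n\ge2$ nodes and no loops or parallel edges. An edge $e=(u_e,v_e)$ leaves its *parent* $u_e$. The standard basis vectors are $\mathbf e_i$ for nodes and $P_e$ for edges, and $\mathrm j=\sqrt{-1}$. Inequalities and absolute values of vectors are entrywise. For weights $c\in\mathbb C^{\mathcal E}$, put

$$L(c)=\sum_e c_e\,\mathbf e_{u_e}(\mathbf e_{u_e}-\mathbf e_{v_e})^T,\qquad q(s,c)=\frac{\det(sI+L(c))}{s},\qquad H(s,c)=(sI+L(c))^{-1}.$$

The monic polynomial $q$ is the characteristic polynomial of the reduced edge dynamics of [3]. The weights $c$ are *stable* if all roots of $q(\cdot,c)$ have negative real part. This is equivalent to consensus of $\dot x=-L(c)x$ from every initial state.

## II. Forests and Resolvents of Weighted Digraphs

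### A. The Graph Laplacian: Forest Expansions

An *in-forest* is an edge set $F$ with no directed cycle in which every node has out-degree at most one. Its *roots* are the nodes of out-degree zero, and $r_F(i)$ is the root reached from $i$. A *rooted in-branching* is an in-forest with one root. Write $c^F=\prod_{e\in F}c_e$.

**Lemma 1** ([7, Propositions 2 and 3]). *As polynomials in $s$ and $c$, with sums over in-forests,*

$$q(s,c)=\sum_F s^{n-1-|F|}c^F,\qquad [\operatorname{adj}(sI+L(c))]_{ih}=\sum_{F:\,r_F(i)=h}s^{n-1-|F|}c^F. \tag{1}$$

By (1) and Gershgorin's theorem, nonnegative weights are stable exactly when their support contains a rooted in-branching. For $e=(u,v)$, define

$$g_e(s,c)=\frac{\partial q(s,c)/\partial c_e}{q(s,c)}=H_{uu}(s,c)-H_{vu}(s,c),$$

where the first expression is used at $s=0$. Since $q$ is affine in $c_e$,

$$q(s,c+\lambda P_e)=q(s,c)\,\bigl(1+\lambda g_e(s,c)\bigr). \tag{2}$$

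Thus $-g_e$ is the transfer function $M$ of [3]. For stable $c\ge0$, its gain margin $GM_e(c)$ is the least $|\lambda|$, with $\lambda$ real, for which $c+\lambda P_e$ is not stable. By (2),

$$0\le g_e(\sigma,c)\le 1/GM_e(c)\qquad(\sigma\ge0). \tag{3}$$

For $c\ge0$ and $\sigma>0$, the *random forest with parameters $(\sigma,c)$* takes the value $F$ with probability $\sigma^{n-1-|F|}c^F/q(\sigma,c)$. Lemma 1 gives

$$\mathbb P(e\in F)=c_e\,g_e(\sigma,c),\qquad \mathbb P(u\text{ is a root})=\sigma H_{uu}(\sigma,c). \tag{4}$$

The first identity shows that $g_e$ plays the part that effective resistance plays for undirected spanning trees.

**Lemma 2.** *For this random forest and any edge $e=(u,v)$,*

$$\mathbb P\bigl(r_F(u)\ne r_F(v)\bigr)\le g_e(\sigma,c)/H_{uu}(\sigma,c).$$

*Proof.* Add a sink $\partial$ and an edge of weight $\sigma$ from every node to $\partial$. The random forest becomes an in-branching rooted at $\partial$, drawn in proportion to its weight. By Wilson's theorem [8], it can be generated as follows. Take the nodes in any order. From each, run the random walk with transition probabilities proportional to the weights until it meets the tree built so far (initially $\{\partial\}$), and add its loop erasure.

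Start with $u$ and then $v$. If the walk from $v$, continued until $\partial$, visits $u$, then it meets the branch of $u$ before $\partial$, and so $r_F(u)=r_F(v)$.

The probabilities $y_i$ of visiting $u$ from $i$ are the unique solution of $y_u=1$ and $[(\sigma I+L(c))y]_i=0$ for $i\ne u$. Hence $y_v=H_{vu}/H_{uu}$, and $1-y_v$ is the stated bound. ∎

### B. The Nominal Resolvent: Properties

Fix an integer $\ell\ge4$ and put $a=\pi/\ell$. Weights $w\ge0$ are *$\ell$-nominal* if their support contains a rooted in-branching and has no directed cycle with more than $\ell$ edges. The second condition always holds for $\ell=\max(n,4)$.

In this subsection $w$ is $\ell$-nominal, $H(s)=H(s,w)$, and $d_i=\sum_h w_{ih}$.

**Lemma 3.** *Let $\operatorname{Re}s\ge0$ and $s\ne0$. Then $H(s)$ exists, $H_{uu}(s)\neq0$, and $|H_{iu}(s)|\le|H_{uu}(s)|$ for all $i,u$. Moreover, for each $u$ there are $\kappa\ge0$ and an integrable $f\ge0$, independent of $s$, such that*

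$$\Psi_u(s):=\frac1{H_{uu}(s)}=\kappa+s+\int_0^\infty(1-e^{-st})f(t)\,dt. \tag{5}$$

*Proof.* Since $|s+d_i|>d_i$, the matrix $sI+L(w)$ is strictly diagonally dominant and hence invertible. The nonzero column $y=H(s)\mathbf e_u$ satisfies $|s+d_i|\,|y_i|\le d_i\|y\|_\infty$ for $i\ne u$. Its largest modulus is therefore attained at $u$.

Let $L_u$ be $L(w)$ without row and column $u$. Let $\alpha,\beta\ge0$ be the vectors of weights leaving and entering $u$. Since $e^{-tL_u}$ is substochastic, $f(t)=\alpha^Te^{-tL_u}\beta$ is nonnegative and bounded. For $\operatorname{Re}s>0$, the Schur complement formula gives

$$\Psi_u(s)=s+d_u-\int_0^\infty e^{-st}f(t)\,dt.$$

By (1), $\Psi_u(\sigma)>0$ for all $\sigma>0$, so $\kappa=d_u-\int f\ge0$. This gives (5), which extends to $s=\mathrm j\omega\ne0$ by continuity. ∎

The next lemma controls the resolvent on the imaginary axis by its values on the positive real axis.

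**Lemma 4.** *For every node $u$ and every $\omega>0$,*

$$\operatorname{Re}\bigl(e^{-\mathrm ja}\Psi_u(\mathrm j\omega)\bigr)\ge\cos a\;\Psi_u(\omega\tan a).$$

*Proof.* Suppose not. By continuity there is $z\in(0,\omega\tan a)$ with

$$\operatorname{Re}\bigl(e^{-\mathrm ja}\Psi_u(\mathrm j\omega)\bigr)<\cos a\,\Psi_u(z).$$

Put $y=\Psi_u(\mathrm j\omega)H(\mathrm j\omega)\mathbf e_u$ and $\xi=\Psi_u(z)H(z)\mathbf e_u\ge0$, so that $y_u=\xi_u=1$. By (1), $y_i\ne0$ implies $\xi_i>0$. At such a node,

$$\sum_h w_{ih}\frac{y_h}{y_i}=\mathrm j\omega+d_i-1_{\{i=u\}}\Psi_u(\mathrm j\omega),\qquad \sum_h w_{ih}\frac{\xi_h}{\xi_i}=z+d_i-1_{\{i=u\}}\Psi_u(z).$$

Now $\operatorname{Re}(e^{-\mathrm ja}(\mathrm j\omega+d_i))=\cos a\,(\omega\tan a+d_i)>\cos a\,(z+d_i)$. Hence, whether or not $i=u$, some $h$ with $w_{ih}>0$ satisfies

$$\operatorname{Re}\bigl(e^{-\mathrm ja}y_h/y_i\bigr)>\cos a\;\xi_h/\xi_i\ge0. \tag{6}$$

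In particular, $y_h\ne0$. Starting at $u$ and following such edges leads to a directed cycle, of length $m\le\ell$, on which (6) holds throughout.

Let $\theta_1,\dots,\theta_m\in(-\pi/2,\pi/2)$ be the arguments of the numbers $e^{-\mathrm ja}y_h/y_i$ along this cycle. Multiplying around the cycle gives

$$\prod_{r}\cos\theta_r>\cos^m a,\qquad \sum_r\theta_r\equiv-ma\pmod{2\pi}.$$

Since $0<ma\le\pi$, the mean $\bar\theta$ satisfies $|\bar\theta|\ge a$. Concavity of $\log\cos$ then gives $\prod_r\cos\theta_r\le\cos^m\bar\theta\le\cos^ma$, a contradiction. ∎

**Lemma 5.** *For $T>0$ and $0<\varepsilon<1/3$, there is $\ell_0$ depending only on $T$ and $\varepsilon$ such that, for $\ell\ge\ell_0$, every $u$ and every $\omega>0$,*

$$|\Psi_u(\mathrm j\omega)|\ge(1-3\varepsilon)\frac{2\pi^2}{\ell}\,\Psi_u(T\omega).$$

*Proof.* Put $\mu=2\pi a(1-\varepsilon)$. It is first shown that, for all sufficiently small $a$ and all $\theta\ge0$,

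$$\mu(1-e^{-T\theta})\le\cos a\,(1-e^{-\theta\tan a})+\varepsilon(1-\cos\theta)+\mu T\sin\theta. \tag{7}$$

By Taylor expansion, there is $\theta_0\in(0,\pi)$, depending only on $T$, such that $1-e^{-T\theta}\le T\sin\theta$ on $[0,\theta_0]$. So (7) holds on that interval.

Let $\theta_1=(2-\varepsilon)\pi$. On $[\theta_0,\theta_1]$, the term $\varepsilon(1-\cos\theta)$ has a positive minimum, which exceeds $\mu(1+T)$ for small $a$. So (7) holds there too.

For $\theta\ge\theta_1$, the first term on the right of (7) is at least

$$\cos a\,(1-e^{-\theta_1\tan a})=\mu+\pi\varepsilon a+O(a^2).$$

The other two terms sum to at least $\frac\varepsilon2\sin^2\theta+\mu T\sin\theta\ge-\mu^2T^2/(2\varepsilon)$, which is $O(a^2)$. The right side thus exceeds $\mu$ for small $a$, and (7) is proved.

Take $a$ small enough that also $\mu\le\cos a$ and $\mu T\le\varepsilon$. Put $\theta=\omega t$ in (7) and integrate against $f$. By (5),

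$$\mu\Psi_u(T\omega)\le\cos a\,\Psi_u(\omega\tan a)+\varepsilon\operatorname{Re}\Psi_u(\mathrm j\omega)+\mu T\operatorname{Im}\Psi_u(\mathrm j\omega).$$

By Lemma 4, the right side is at most $(1+2\varepsilon)|\Psi_u(\mathrm j\omega)|$. Finally, $(1-\varepsilon)/(1+2\varepsilon)\ge1-3\varepsilon$. ∎

## III. Robust Stability under Simultaneous Perturbations

Let $w$ be $\ell$-nominal, and let $b\ge0$ be a vector of uncertainty bounds. The uncertain protocol is

$$\dot x=-L(w+\delta)x,\qquad\delta\in\mathbb C^{\mathcal E},\quad|\delta|\le b. \tag{8}$$

It is *robustly stable* if $w+\delta$ is stable for all such $\delta$. Edges with $w_e=0$ are allowed, so a perturbation may create links.

Draw the random forest with parameters $(\sigma,w+b)$. *Mark* each of its edges as uncertain, independently, with probability $b_e/(w_e+b_e)$. Let $N$ be the number of marked edges. Using (4), define

$$\nu(w,b)=\sup_{\sigma>0}\mathbb E\,N=\sup_{\sigma>0}\sum_e b_e\,g_e(\sigma,w+b). \tag{9}$$

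This quantity can be bounded without a search over $\sigma$. Let $q_i(c)$ be the coefficient of $s^{n-1-i}$ in $q(s,c)$. The mean of $N$ conditional on $|F|=i$ does not depend on $\sigma$, and therefore

$$\nu(w,b)\le\max_{1\le i\le n-1}\nu_i,\qquad \nu_i=\mathbb E\bigl[N\,\big|\,|F|=i\bigr]=\frac{d}{dt}\log q_i(w+tb)\Big|_{t=1}. \tag{10}$$

### A. Spanning Forest Stability Analysis

**Lemma 6.** *Let $T,\Lambda>0$, and suppose that the nominal weights satisfy $|\Psi_u(\mathrm j\omega)|\ge\Lambda\Psi_u(T\omega)$ for all $u$ and all $\omega>0$. If $\nu=\nu(w,b)<1/2$ and (8) is not robustly stable, then*

$$\frac{\nu}{(1-\nu)(1-2\nu)}\ge\frac{\Lambda}{2\sqrt{1+T^{-2}}}. \tag{11}$$

*Proof.* Take $|\delta|\le b$ with $w+\delta$ not stable. Since $w$ is stable and roots move continuously, $\delta$ can be scaled by a factor in $(0,1]$ so that $q(\cdot,w+\delta)$ has a root $s$ on the imaginary axis.

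Let $\chi$ be the product of $\delta_e/b_e$ over the marked edges. Then $|\chi|\le1$, and $\chi=1$ when $N=0$. Also $\mathbb E[\chi\mid F]=(w+\delta)^F/(w+b)^F$. Since $\mathbb P(N\ge1)\le\nu$, for every $\sigma>0$,

$$\frac{|q(\sigma,w+\delta)|}{q(\sigma,w+b)}=|\mathbb E\chi|\ge1-2\nu. \tag{12}$$

As $q(0,w+b)>0$, letting $\sigma\to0$ shows that $s\ne0$. Write $s=\pm\mathrm j\omega$ with $\omega>0$, and fix $\sigma=T\omega$. Choose $x$ with $(sI+L(w+\delta))x=0$ and $\|x\|_\infty=1$.

First, the differences of $x$ across edges are estimated. Multiply $(\sigma I+L(w+\delta))x=(\sigma-s)x$ by the adjugate of the matrix on the left, use (1), and divide by $q(\sigma,w+b)$. This gives

$$\sigma\,\mathbb E[\chi]\,x_i=(\sigma-s)\,\mathbb E\bigl[\chi\,x_{r_F(i)}\bigr].$$

Subtract these identities at the two ends of $e=(u,v)$. Only forests with $r_F(u)\ne r_F(v)$ contribute. By (12) and Lemma 2,

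$$|x_u-x_v|\le\frac{2\sqrt{1+T^{-2}}}{1-2\nu}\cdot\frac{g_e(\sigma,w+b)}{H_{uu}(\sigma,w+b)}. \tag{13}$$

Next, conditional on $N=0$, the forest has parameters $(\sigma,w)$. By (4),

$$\sigma H_{uu}(\sigma,w)=\mathbb P(u\text{ is a root}\mid N=0)\le\frac{\sigma H_{uu}(\sigma,w+b)}{1-\nu}.$$

The hypothesis and conjugate symmetry then give

$$|H_{uu}(s,w)|\le\frac{H_{uu}(\sigma,w+b)}{\Lambda(1-\nu)}. \tag{14}$$

Finally, $x=-H(s,w)L(\delta)x=-\sum_e\delta_e(x_{u_e}-x_{v_e})H(s,w)\mathbf e_{u_e}$. By Lemma 3, (13) and (14),

$$1\le\sum_e b_e\,|x_{u_e}-x_{v_e}|\,|H_{u_eu_e}(s,w)|\le\frac{2\sqrt{1+T^{-2}}}{\Lambda(1-\nu)(1-2\nu)}\sum_e b_e\,g_e(\sigma,w+b).$$

The last sum is at most $\nu$. ∎

Let $\nu^*(\ell)$ be the infimum of $\nu(w,b)$ over all digraphs of all orders, all $\ell$-nominal $w$, and all $b$ for which (8) is not robustly stable. It is the largest constant for which $\nu(w,b)<\nu^*(\ell)$ guarantees robust stability. Two nodes joined by one edge, with $w=b=1$, show that $\nu^*(\ell)\le1/2$.

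**Theorem 1.** *Let $\ell\ge4$ and let $w$ be $\ell$-nominal. For any set of uncertain edges, the protocol (8) is robustly stable if*

$$\nu(w,b)\le\frac1{\ell+3}. \tag{15}$$

*Moreover, the optimal threshold satisfies*

$$\lim_{\ell\to\infty}\ell\,\nu^*(\ell)=\pi^2.$$

*Proof.* By Lemma 4, Lemma 6 applies with $T=\tan a$ and $\Lambda=\cos a$. The right side of (11) is then $\frac14\sin(2\pi/\ell)$, which is at least $1/\ell$ because $\ell\ge4$. Under (15), the left side is at most

$$\frac{\ell+3}{(\ell+1)(\ell+2)}<\frac1\ell.$$

Hence (8) is robustly stable.

Now fix $T$ and $\varepsilon$. For large $\ell$, Lemma 5 allows $\Lambda=(1-3\varepsilon)2\pi^2/\ell$ in Lemma 6, uniformly over all digraphs. Therefore

$$\liminf_{\ell\to\infty}\ell\,\nu^*(\ell)\ge\frac{(1-3\varepsilon)\pi^2}{\sqrt{1+T^{-2}}}.$$

Let $\varepsilon\to0$ and $T\to\infty$. The matching upper bound is proved in Theorem 3, using a real perturbation of one edge. ∎

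**Corollary 1.** *Let $\ell\geq4$.*

1. *If $w$ is $\ell$-nominal and $\sum_e b_e/GM_e(w+b)\le1/(\ell+3)$, then (8) is robustly stable.*
2. *Let $c$ be real weights whose positive part is $\ell$-nominal. Suppose that, for each $i$, the in-forests with $i$ edges, weighted by $|c^F|$, contain on average at most $1/(\ell+3)$ negative edges. Then $\dot x=-L(c)x$ achieves consensus.*

*Proof.* Part 1 follows from (3), (9) and Theorem 1. For part 2, take $w=\max(c,0)$, $b=\max(-c,0)$ and $\delta=-b$, and use (10). ∎

Part 1 is a multiple-edge form of [3, Theorem 1]. Section IV shows that the nominal margins $GM_e(w)$ cannot be used in it. In part 2, cycles that use a negative edge may be arbitrarily long.

Complex perturbations account for delays. If the term with coefficient $\delta_e$ acts with a constant delay $\tau_e\ge0$, then $\delta_e$ becomes $\delta_ee^{-s\tau_e}$ in the characteristic equation of the edge dynamics. Its modulus is at most $b_e$ for $\operatorname{Re}s\ge0$. Hence (15) excludes all such roots, whatever the delays.

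### B. Robustness Margins of General Digraphs

Let $b\ne0$, and consider perturbations supported on $\{e:b_e>0\}$. Suppose these edges have $k$ distinct parents. Measure perturbations by $\|\delta\|=\max_e|\delta_e|/b_e$, and define:

- $\gamma_{\mathbb R}$ and $\gamma_{\mathbb C}$, the infima of $\|\delta\|$ over real and complex $\delta$, respectively, for which $w+\delta$ is not stable;
- $\rho$, the infimum of $\|\delta\|$ over real $\delta$ for which $q(\sigma,w+\delta)=0$ at some $\sigma\ge0$.

By (1), $\rho$ is the size at which forests of negative weight can first cancel those of positive weight. It is positive because $w$ is stable, and finite by (2). The quantities $\gamma'_{\mathbb R},\gamma'_{\mathbb C},\rho'$ are defined in the same way with the norm $\|\delta\|'=\sum_e|\delta_e|/b_e$, which models an attacker with a total budget.

**Lemma 7.** *For $0<t<\rho$, one has $\nu(w,tb)\le kt/(t+\rho)$. For complex $\delta$ with $\|\delta\|'=t<\rho'$, one has $\nu(w,|\delta|)\le t/(\rho'-t)$.*

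*Proof.* Fix $\sigma>0$ and $r\in(t,\rho)$. By connectedness, $q(\sigma,w+\delta)>0$ for all real $\delta$ with $\|\delta\|\le r$.

Let $b^u$ be the restriction of $b$ to the edges leaving $u$. A forest uses at most one of these edges, so

$$q(\sigma,w+tb+\lambda b^u)=q(\sigma,w+tb)\Bigl(1+\lambda\sum_{e:\,u_e=u}b_e\,g_e(\sigma,w+tb)\Bigr).$$

This is positive at $\lambda=-(t+r)$, so the sum is less than $1/(t+r)$. Add over the $k$ parents, multiply by $t$, and let $r\to\rho$.

For the second claim, fix $r\in(t,\rho')$. The real vector $|\delta|-(r-t)b_eP_e$ has $\|\cdot\|'$-norm at most $r$. Positivity and (2) give $b_e\,g_e(\sigma,w+|\delta|)<1/(r-t)$. Multiply by $|\delta_e|/b_e$, add over the uncertain edges, and let $r\to\rho'$. ∎

**Theorem 2.** *Let $\ell\geq4$, let $w$ be $\ell$-nominal, and write $\nu^*=\nu^*(\ell)$. Then*

$$\frac{\rho}{k(\ell+3)-1}\le\frac{\nu^*\rho}{k-\nu^*}\le\gamma_{\mathbb C}\le\gamma_{\mathbb R}\le\rho, \tag{16}$$

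*and, for any number of uncertain edges,*

$$\frac{\rho'}{\ell+4}\le\frac{\nu^*\rho'}{1+\nu^*}\le\gamma'_{\mathbb C}\le\gamma'_{\mathbb R}\le\rho'. \tag{17}$$

*Proof.* In each line, the first inequality follows from $\nu^*\ge1/(\ell+3)$, and the last two follow from the definitions.

If $0<t<\nu^*\rho/(k-\nu^*)$, then $t<\rho$ because $\nu^*\le1/2$. Lemma 7 gives $\nu(w,tb)<\nu^*$, so all complex $\delta$ with $\|\delta\|\le t$ preserve stability.

Similarly, $\|\delta\|'<\nu^*\rho'/(1+\nu^*)$ implies $\nu(w,|\delta|)<\nu^*$, so $w+\delta$ is stable. ∎

**Corollary 2.** *For $\ell$-nominal $w$ and any edge $e$, put $R_e=\sup_{\sigma\ge0}g_e(\sigma,w)$ and $M=-g_e(\cdot,w)$. Then*

$$\frac1{(\ell+2)R_e}\le\frac1{\|M\|_\infty}\le GM_e(w)\le\frac1{R_e}.$$

*Proof.* Take $b=P_e$ in (16). By (2), $\rho=1/R_e$, $\gamma_{\mathbb R}=GM_e(w)$ and $\gamma_{\mathbb C}=1/\|M\|_\infty$. ∎

By (4), $w_eR_e$ is the supremum over $\sigma$ of the probability that the random forest contains $e$. The corollary thus interprets the gain margin of [3] on a general digraph, up to the factor $\ell+2$.

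For one edge, the perturbation may also be time-varying or nonlinear. By the small gain theorem, the edge states tend to zero under any causal perturbation of $\mathcal L_2$ gain below $1/((\ell+2)R_e)$ for which the loop is well posed.

### C. Consensus over a Cycle with Uncertain Chords

Take nodes $0,\dots,\ell-1$ and the cycle of unit-weight edges $(i,i-1)$, with indices modulo $\ell$. Put $m=\lfloor\ell/2\rfloor$. Add the $k$ chords $(i,0)$, $m<i\le m+k$, with nominal weight $\ell^{-3}$. Let $b_e=1$ on the chords and $b_e=0$ elsewhere. The nominal weights are positive and $\ell$-nominal.

**Theorem 3.** *Let $\ell\to\infty$ with $1\le k=o(\ell)$. For these digraphs,*

$$\rho\ge1,\qquad\gamma_{\mathbb R}\le\frac{\pi^2+o(1)}{k\ell}.$$

*Moreover, $\limsup_{\ell\to\infty}\ell\,\nu^*(\ell)\le\pi^2$.*

*Proof.* Let $c_i$ be the perturbed weight of the chord leaving $i$, with $c_i=0$ if there is none. Put $z=s+1$, $A_0=1$ and $A_i=\prod_{h=1}^i(z+c_h)$.

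The principal submatrix of $sI+L$ on nodes $1,\dots,\ell-1$ is triangular, with determinant $A_{\ell-1}$. Set $x_0=1$ and $x_i=1-sY_i$. The corresponding rows of $(sI+L)x=0$ read $(z+c_i)Y_i=1+Y_{i-1}$, with $Y_0=0$. Hence $A_iY_i=\sum_{r<i}A_r$. The Schur complement at node $0$ is $s(1+Y_{\ell-1})$, and so

$$q(s)=\sum_{r=0}^{\ell-1}A_r. \tag{18}$$

If all $c_i>-1$, this is positive for $s\ge0$. Thus $\rho\ge1$.

Fix $C>\pi^2$, and give each chord the weight $-t$, where $t=C/(k\ell)$. Multiplying (18) by $s=z-1$ and telescoping gives

$$s\,q(s)=z^\ell(1-t/z)^k-1+t\,z^m\sum_{h=0}^{k-1}(z-t)^h.$$

Substitute $z=\exp(2\pi\mathrm j/\ell+\zeta/\ell^2)$. Uniformly for bounded $\zeta$,

$$z^\ell=1+\frac\zeta\ell+O(\ell^{-2}),\qquad(1-t/z)^k=1-\frac C\ell+O(\ell^{-2}),\qquad z^m\to-1.$$

Also $(z-t)^h\to1$ uniformly in $h<k$, since $k=o(\ell)$. Hence $\ell s\,q(s)\to\zeta-2C$ locally uniformly. By Hurwitz's theorem, there are zeros $\zeta_\ell\to2C$. At these zeros,

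$$\operatorname{Re}s=\frac{2C-2\pi^2+o(1)}{\ell^2}>0$$

for large $\ell$. So a real perturbation of size $t+\ell^{-3}=(C+o(1))/(k\ell)$ destroys stability.

For $k=1$, Lemma 7 and $\rho\geq1$ then give $\nu^*(\ell)\le\nu(w,(t+\ell^{-3})b)\le t+\ell^{-3}$. Let $C\to\pi^2$. ∎

This completes the proof of Theorem 1. It also shows that the factor $\nu^*/(k-\nu^*)\sim\pi^2/(k\ell)$ in (16) is asymptotically attained when $k=o(\ell)$. The case $k=1$ shows the same for the factor $\nu^*/(1+\nu^*)$ in (17).

### D. Digraphs with Phase Crossover at Zero Frequency

For acyclic digraphs and the directed cycle, the margins in [3] equal $1/g_e(0,w)$. The next result determines how far this formula extends.

**Theorem 4.** *Let $\mathcal G$ have a rooted in-branching. Then $GM_e(w)\,g_e(0,w)=1$ for all edges $e$ and all positive $w$ if and only if every node on a directed cycle has out-degree one. Otherwise, for some edge, the infimum of this product over positive $w$ is zero.*

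*Proof.* Assume the degree condition, and let $e=(u,v)$. If $u$ lies on no cycle, then $s+d_u$ is a diagonal block in a block triangular form of $sI+L$. So $g_e=1/(s+d_u)$ and $GM_e=d_u$.

If $u$ lies on a cycle, that cycle has no exit, so every node reaches $u$. Let $w'$ be $w$ with the weight of $e$ set to zero; it is still stable. Let $w_1,\dots,w_p$ be the other weights on the cycle. Then

$$g_e(s,w')=\frac1s\Bigl(1-\prod_{h\le p}\frac{w_h}{s+w_h}\Bigr)=\sum_{i\le p}\frac1{w_i}\prod_{h\le i}\frac{w_h}{s+w_h}.$$

Thus $|g_e(s,w')|\le g_e(0,w')=:R$ for $\operatorname{Re}s\ge0$. By (2), every weight in $(-1/R,0]$ on $e$ gives stability, as does every positive weight. The weight $-1/R$ gives a root at zero. Hence $GM_e(w)=1/g_e(0,w)$.

Now suppose the degree condition fails. Then there are an edge $e=(u,v)$ and a simple directed path that starts at $v$, passes through $u$, and ends at a globally reachable node other than $u$. There are two cases.

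- Some cycle lies in a strong component $K$ that is not globally reachable. Take an edge $(u,h)$ leaving $K$ and an out-neighbour $v\in K$ of $u$. Go from $v$ to $u$ inside $K$, then to $h$, and then to a globally reachable node.
- All cycles lie in the globally reachable component. Take a node $u$ on a cycle with out-degree at least two, and let $e$ be its outgoing edge on a shortest cycle through $u$. Another out-neighbour $h$ of $u$ lies off this cycle and is globally reachable. Follow the cycle from $v$ to $u$, and then go to $h$.

Extend the path to a rooted in-branching by repeatedly adding an edge from an uncovered node to a covered one. Give its edges weight $1$ and all other edges weight $\epsilon$. At $\epsilon=0$,

$$g_e(s)=\frac{1-(1+s)^{-p}}{1+s},$$

where $p\ge1$ is the length of the path from $v$ to $u$. So $g_e(0)=0$ and $g_e(1)\ge1/4$. Both values are continuous in $\epsilon$, because $q(0)$ and $q(1)$ are positive at $\epsilon=0$. By (3), $GM_e\,g_e(0)\le g_e(0)/g_e(1)\to0$ as $\epsilon\to0$. ∎

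## IV. Numerical Example

Take three nodes with edges $(1,2)$, $(2,3)$, $(2,1)$ and $(3,1)$, of weights $\alpha$, $\beta$, $1$ and $\eta=10^{-4}$. The first two are uncertain, with nominal values $\alpha=\beta=\eta$. By (1),

$$q(s)=s^2+(1+\eta+\alpha+\beta)s+\eta(1+\alpha+\beta)+\alpha\beta.$$

Each uncertain edge alone has gain margin $(1+3\eta)/2>0.5$. Yet $\alpha=0.01$ and $\beta=-0.01$ give $q(0)=0$, so two perturbations of size at most $0.0101$ destroy consensus. As $\eta\to0$, the choice $\alpha=-\beta=\sqrt\eta$ makes this gap unbounded. Nominal single-edge margins therefore give no guarantee against a joint perturbation.

Now let both uncertainty bounds equal $t$. In (10), $\nu_1\le2t$ and $\nu_2\le2t(2\eta+t)/\eta$. For $t=0.0025$ this gives $\nu\le0.135<1/7$. Theorem 1 with $\ell=4$ certifies all simultaneous perturbations up to $0.0025$, which is within a factor of $4.04$ of the true margin.

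## V. Conclusions

The single-edge analysis of [3] has been extended to any set of uncertain edges in a digraph with a rooted in-branching. Robust stability follows when random spanning forests rarely use the uncertain edges, and the optimal threshold is asymptotic to $\pi^2/\ell$. The zero-frequency formula for the gain margin holds for all edges and positive weights only on acyclic digraphs and on digraphs whose only cycle has no exit.

The criterion is sufficient, and its sharpness is a worst-case statement, so it can be conservative on a given digraph. The exact value of $\nu^*(\ell)$ for finite $\ell$ and the case of time-varying perturbations on several edges are not settled here.
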